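# Counting Collisions for TRNGs: A Short Proof of the Convergence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A true random number generator needs a reliable lower bound on the entropy of its source. Skorski showed how to obtain one by counting equal consecutive samples, provided that the $n$ samples are independent and their distribution changes at most $t$ times. His theorem states two error bounds at confidence $1-\epsilon$, one in terms of the estimate $\hat H$ and one in terms of the true collision entropy rate $H_2$.

We give a short proof, built on one exponential-moment lemma that we prove from scratch. In the same source model we obtain:

(a) **The first bound in full.** It holds for all parameters, with the stated constants and with one of its three terms deleted.

(b) **The second bound, corrected.** It is false without restrictions. We prove it with the stated constants when $n\ge 4\cdot10^4\cdot 2^{H_2}\log(2/\epsilon)$ and $t+1\le\frac1{20}n^{3/4}\log^{1/4}(2/\epsilon)$. Neither restriction can be relaxed by more than a constant factor. A multiplicative form of the bound holds for all parameters.

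## 1 Introduction

### 1.1 Entropy Estimation by Counting Collisions

The raw output of a true random number generator (TRNG) is biased and has to pass through an extractor. The entropy of the raw data determines how many bits can safely be extracted, so overestimating it is a security failure.

Skorski [Sko16] analyzed a one-pass estimator that stores only the previous sample and a counter.

**Algorithm 1: The estimator of [Sko16]**

```
Input:  samples X_1, ..., X_n
1  P ← number of i in {2, ..., n} with X_i = X_{i-1}
2  return Ĥ = -log2( P / (n-1) )
```

Write $H_2=\frac1n\mathbf H_2(X_1,\dots,X_n)$ for the collision entropy per sample. Theorem 1 of [Sko16] asserts that $H_2\ge\hat H-\delta$ with probability at least $1-\epsilon$, where $\delta$ is either of

$$\delta_1=\sqrt{\frac{2^{\hat H}\cdot4\log(2/\epsilon)}{n}}+\frac{2^{\hat H}\cdot4\log(2/\epsilon)}{n}+\frac{2^{\hat H}(t+1)}{n\ln2},\tag{1}$$

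$$\delta_2=\sqrt{\frac{2^{H_2}\cdot4\log(2/\epsilon)}{n}}+\frac{2^{H_2}(t+1)}{n\ln2}.\tag{2}$$

A designer who relies on these formulas should be able to check them, constants included.

> **Problem:** Is there a short, self-contained proof of these bounds?

### 1.2 Related Works

The only earlier proof we know is the one in [Sko16]. It separates the comparisons by parity, applies a Chernoff bound to each half, and joins the halves by a union bound and a concavity estimate. It then solves a quadratic inequality for the unknown mean, simplifies the solution, linearizes a logarithm and applies Jensen's inequality.

That argument falls slightly short of (1). The passage to its Equation (13) drops a factor $1/\sqrt{\ln2}$, so the constant it establishes under the root is $4/\ln2\approx5.77$ rather than $4$.

Splitting a sum into independent parts goes back to Hoeffding [Hoe63]. Janson [Jan04] and Pelekis, Ramon and Wang [PRW15] treat general dependency graphs. Their method removes the union bound, but here it gives the same constant $4/\ln 2$ (Remark 2).

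Later work on collision entropy, such as [Sko20, Sko26], counts coincidences among all pairs in an i.i.d. sample or batch. That statistic needs fewer samples than Algorithm 1 and more memory, and those results do not cover changes of distribution.

### 1.3 Our Contributions

(a) *A shorter proof.* We bound one exponential moment and apply Markov's inequality once. Bound (1) then takes one line, and its middle term never arises.

(b) *The stated constant.* The proof reaches the constant $4$. There is little room here, since (1) is false with any constant below $8/(3\ln2)\approx3.85$ (Appendix B).

(c) *A correct range for the second bound.* We prove (2) under the two conditions given in the abstract, and show that both are needed (Appendix A).

| | [Sko16] | this paper |
|---|---|---|
| Dependent comparisons | parity split, two tail bounds, recombination | one exponential moment |
| Removing the unknown mean | quadratic inequality and further estimates | $d\le e^{d/2}-e^{-d/2}$ |
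| Concentration result assumed | Chernoff bound | Markov's inequality |
| Terms in the first bound | three | two |
| Constant proved under the root | $4/\ln2$ | $4$ |

**Table 1** The two proofs compared.

### 1.4 Source Model

We keep the model of [Sko16]. A *source with at most $t$ switches* is a sequence $X_1,\dots,X_n$, $n\ge2$, of random variables on a finite alphabet such that

- $X_1,\dots,X_n$ are independent;
- $X_i$ and $X_{i+1}$ have different distributions for at most $t$ indices $i$.

### 1.5 Range of the Convergence Bounds

Bound (1) is the one a device can evaluate, and we prove it with no further assumption. Bound (2) cannot be proved as printed, because it has counterexamples. However, the introduction and abstract of [Sko16] describe the regime $n=\Omega(2^{H_2}\log(1/\epsilon))$ and $t=O(\sqrt n)$. Our first condition makes this sample size explicit. Our second allows more switches, of order $n^{3/4}$.

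### 1.6 Our Techniques

We put a weight on the last sample, chosen so that each new sample multiplies the weighted exponential moment by the same number $\rho$. This is the classical eigenvector method for tilted Markov kernels (see Miller [Mil61] and León and Perron [LP04]). The equation defining $\rho$ also arises from the generating function of Smirnov words [FHP17].

For collisions the weight is explicit and $\rho$ can be estimated in two lines, so no spectral theory is needed. Discarding the comparisons at the switches, and combining the segments by convexity, are ideas from [Sko16].

### 1.7 Organization

Section 2 fixes notation and proves the lemma. Section 3 proves the theorem, and Section 4 gives a numerical example. The appendices contain counterexamples and are not used in the proof.

## 2 Preliminaries

### 2.1 Entropy Notions

As in [Sko16], $\log$ has base $2$ and $\ln$ has base $e$.

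▶ **Definition 1** (Collision entropy). The collision probability of $X$ is $\mathrm{CP}(X)=\sum_x\Pr[X=x]^2$. Its collision entropy is $\mathbf H_2(X)=-\log\mathrm{CP}(X)$.

For independent variables, $\mathrm{CP}(X_1,\dots,X_n)=\prod_i\mathrm{CP}(X_i)$.

### 2.2 A Useful Inequality

▶ **Lemma 1** (Exponential moment of the collision count). *Let $Y_1,\dots,Y_\ell$ be independent copies of $Y$, let $c=\mathrm{CP}(Y)$, and let $Q$ count the indices $2\le i\le \ell$ with $Y_i=Y_{i-1}$. For every $\lambda>0$,*

$$\mathbf E\,e^{-\lambda Q}\le\exp\left(-\left(\lambda-\tfrac23\lambda^2\right)(\ell-1)\,c\right).$$

**Proof.** Let $p$ be the mass function of $Y$, and put

$$s=1-e^{-\lambda},\qquad w(x)=\frac1{\rho+s\,p(x)}.$$

We have $w\ge1$ when $\rho=1-s$, and $w\le1$ when $\rho=1$. By continuity we can fix $\rho\in[1-s,1]$ with $\mathbf E\,w(Y)=1$. Then, for every $x$,

$$\mathbf E\left[e^{-\lambda\mathbf 1\{Y=x\}}\,w(Y)\right]=1-s\,p(x)w(x)=\rho\,w(x).\tag{3}$$

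Using (3) to average over $Y_\ell,Y_{\ell-1},\dots,Y_2$ in turn gives

$$\mathbf E\left[e^{-\lambda Q}\,\frac{w(Y_\ell)}{w(Y_1)}\right]=\rho^{\ell-1}.$$

Reversing the sequence gives the same identity with the fraction inverted. Since $z+1/z\ge2$ for $z>0$, adding the two identities shows that $\mathbf E\,e^{-\lambda Q}\le\rho^{\ell-1}$.

It remains to estimate $\rho$. Put $v=1-\rho$. Average the second equality of (3) over $x\sim p$, and use $p(x)\le\sqrt c$:

$$v=\sum_x\frac{s\,p(x)^2}{\rho+s\,p(x)}\ge\frac{sc}{1-v+s\sqrt c}.$$

By the AM–GM inequality, $vs\sqrt c\le\frac32v^2+\frac16s^2c$. Therefore

$$sc\le v-v^2+vs\sqrt c\le v+\tfrac12v^2+\tfrac16s^2c\le-\ln\rho+\tfrac16s^2c.$$

As $\lambda-\frac12\lambda^2\le s\le\lambda$, we conclude that $-\ln\rho\ge(\lambda-\frac23\lambda^2)c$. ◀

## 3 Main Result

▶ **Theorem 1** (Convergence bounds). *Let $X_1,\dots,X_n$ be a source with at most $t$ switches, let $H_2=\frac1n\mathbf H_2(X_1,\dots,X_n)$, and let $\hat H$ be the output of Algorithm 1. For $0<\epsilon<1$ put $L=\log(2/\epsilon)$ and*

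$$\delta(H)=\sqrt{\frac{2^H\cdot4L}{n}}+\frac{2^H(t+1)}{n\ln2}.$$

*With probability at least $1-\epsilon$, the following hold simultaneously:*

*(a)* $H_2\ge\hat H-\delta(\hat H)$;

*(b)* $2^{H_2-\hat H}\ge1-\delta(H_2)\ln2$;

*(c)* $H_2\ge\hat H-\delta(H_2)$, *provided that*

$$n\ge4\cdot10^4\cdot2^{H_2}L\qquad\text{and}\qquad t+1\le\tfrac1{20}\,n^{3/4}L^{1/4}.\tag{4}$$

▶ **Remark 1.** Since $\delta(\hat H)\le\delta_1$, part (a) implies bound (1). Since $\delta(H_2)=\delta_2$, part (c) is bound (2), and part (b) is its unconditional substitute. If $P=0$, then $\hat H=\infty$. In that case we read $\hat H-\delta(\hat H)$ and $\hat H-\delta_1$ as their limit $-\infty$, so no entropy is certified.

**Proof of Theorem 1.** Put

$$h=H_2\ln2,\qquad\mu=ne^{-h},\qquad\alpha=\sqrt{4L/\mu},\qquad\sigma=\frac{(t+1)(1+h)}n.$$

Here $\alpha$ is the first term of $\delta(H_2)$. Since $1+h\le e^h$,

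$$\alpha\ln2+\sigma\le\delta(H_2)\ln2.\tag{5}$$

*The mean.* Cut the source at its switches into at most $t+1$ i.i.d. segments. Let $G$ be the set of indices that do not begin a segment, so that $|G|\ge n-t-1$. The numbers $c_i=\mathrm{CP}(X_i)$ are at most $1$ and have product $e^{-nh}$, so $\sum_{i\in G}\ln c_i\ge-nh$. From $e^x\ge1+x$ we get

$$\sum_{i\in G}c_i\ge e^{-h}\sum_{i\in G}(1+h+\ln c_i)\ge e^{-h}\big((n-t-1)(1+h)-nh\big)=\mu(1-\sigma).$$

*The tail.* Let $0<u\le1$ and $\lambda=\frac34u$, so that $\lambda-\frac23\lambda^2>0$. The segments are independent, and $P$ is at least the sum of their collision counts. By Markov's inequality and Lemma 1,

$$\begin{aligned}\Pr\big[P\le\mu(1-\sigma-u)\big]&\le\exp\Big(\lambda\mu(1-\sigma-u)-\big(\lambda-\tfrac23\lambda^2\big)\mu(1-\sigma)\Big)\\&\le\exp\Big(\mu\big(\tfrac23\lambda^2-\lambda u\big)\Big)=\exp\big(-\tfrac38\mu u^2\big).\end{aligned}$$

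The final bound also holds for $u>1$, since the event is then empty.

Take $u=0.68\,\alpha$. Then $\frac38\mu u^2=0.6936\,L>L\ln2$, so the probability is below $\epsilon$. Write $d=(\hat H-H_2)\ln2$, so that $e^{-d}=e^hP/(n-1)\ge P/\mu$. With probability at least $1-\epsilon$ we thus have

$$1-e^{-d}\le0.68\,\alpha+\sigma.\tag{6}$$

All three claims follow deterministically from (6).

*Part (b).* Combine (5) and (6), using $0.68<\ln2$.

*Part (a).* We may assume $0<d<\infty$. By part (b),

$$d\le e^{d/2}-e^{-d/2}=e^{d/2}(1-e^{-d})\le e^{d/2}\,\delta(H_2)\ln2\le\delta(\hat H)\ln2.$$

The last step holds because replacing $H_2$ by $\hat H$ multiplies the two terms of $\delta$ by $e^{d/2}$ and $e^d$ respectively.

*Part (c).* The first condition in (4) says that $\alpha\le\frac1{100}$, so $(0.68\,\alpha)^2\le\alpha/200$. We also have $(1+h)^2\le4e^{h/2}$, because on $h\ge0$ the function $(1+h)^2e^{-h/2}$ peaks at $h=3$ with value $16e^{-3/2}<4$. The second condition therefore gives

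$$\sigma^2\le\tfrac1{100}\,e^{h/2}\sqrt{L/n}=\alpha/200.$$

So $y=0.68\,\alpha+\sigma$ satisfies $y^2\le\alpha/50$, and in particular $y<\frac16$. By (6) and (5),

$$d\le-\ln(1-y)\le y+\frac{y^2}{2(1-y)}\le y+0.6\,y^2\le0.692\,\alpha+\sigma\le\delta(H_2)\ln2.\qquad◀$$

▶ **Remark 2** (A shortcut to the weaker constant). For the constant that the argument of [Sko16] reaches, Lemma 1 can be replaced by one line in the manner of [Jan04, PRW15]. Comparisons of the same parity are independent, so the Cauchy–Schwarz inequality gives

$$\mathbf E\,e^{-\lambda Q}\le\big(1-(1-e^{-2\lambda})c\big)^{(\ell-1)/2}\le e^{-(\lambda-\lambda^2)(\ell-1)c}.$$

With $\lambda=u/2$ and $u=\alpha\sqrt{\ln2}$, the proof above then yields (a) and (b) with $4/\ln2$ in place of $4$.

## 4 Application to On-line Estimation

A device can report $\hat H-\delta(\hat H)$ as its certified entropy per sample. By part (a), for any source with at most $t$ switches, the report exceeds the true rate with probability at most $\epsilon$.

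For example, take $n=10^6$, $t=999$ and $\epsilon=2^{-79}$. An observed value $\hat H=2$ gives $\delta(\hat H)<0.042$, and so certifies $1.958$ bits per sample.

## 5 Conclusion

For independent samples with at most $t$ switches, the guarantees of the collision-counting estimator all come from inequality (6). The bound in terms of the estimate holds for all parameters and needs only two terms. The bound in terms of the true entropy holds under (4) and fails in general.

## References

**FHP17** U. Freiberg, C. Heuberger, and H. Prodinger, *Application of Smirnov words to waiting time distributions of runs*, Electron. J. Combin. **24** (2017), no. 3, P3.55.

**Hoe63** W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

**HR48** W. Hoeffding and H. Robbins, *The central limit theorem for dependent random variables*, Duke Math. J. **15** (1948), 773–780.

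**Jan04** S. Janson, *Large deviations for sums of partly dependent random variables*, Random Structures Algorithms **24** (2004), 234–248.

**LP04** C. A. León and F. Perron, *Optimal Hoeffding bounds for discrete reversible Markov chains*, Ann. Appl. Probab. **14** (2004), 958–970.

**Mil61** H. D. Miller, *A convexity property in the theory of random variables defined on a finite Markov chain*, Ann. Math. Statist. **32** (1961), 1260–1270.

**PRW15** C. Pelekis, J. Ramon, and Y. Wang, *Hölder-type inequalities and their applications to concentration and correlation bounds*, arXiv:1511.07204, 2015.

**Sko16** M. Skorski, *Evaluating entropy for TRNGs: Fast, robust and provably secure*. Our comments and equation numbers refer to the version with this title. A version with "Efficient" in place of "Fast" is Cryptology ePrint Archive, Paper 2016/1116.

**Sko20** M. Skorski, *Practical estimation of Renyi entropy*, arXiv:2002.09264, 2020.

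**Sko26** M. Skórski, *Birthday estimators are uniformly optimal for Rényi entropy*, arXiv:2610.28581, 2026.

## A Failure of the Unrestricted Second Bound

Each example below meets one condition of (4), misses the other by a constant factor, and violates bound (2).

**Too few samples.** Let the $X_i$ be i.i.d. and uniform on $N\ge2$ symbols. Take $t=0$, $n\ge\max(N,55)$ and $\epsilon=4^{-n/N}$. The second condition of (4) holds, and $2^{H_2}L=N+2n\le3n$. But $\delta_2$ is finite, while

$$\Pr[\hat H=\infty]=(1-1/N)^{n-1}>4^{-n/N}=\epsilon.$$

**Too many switches.** Fix $\epsilon$ and put $t=\lceil3n^{3/4}L^{1/4}\rceil$. Take $n\ge4\cdot10^4L$ large enough that $t\le n-2$. Let the source be a deterministic binary string whose value changes exactly $t$ times. Then $H_2=0$, the first condition of (4) holds, and $P=n-1-t$. Hence

$$\hat H\ln2\ge\frac tn+\frac{t^2}{2n^2}\ge\frac tn+\frac92\sqrt{\frac Ln}>\frac{t+1}n+2\ln2\,\sqrt{\frac Ln}=\delta_2\ln2.$$

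Here $\hat H$ is finite, and bound (2) fails with probability one.

## B Near-Optimality of the Constant

Replace the $4$ under the root in (1) by a constant $0<C<8/(3\ln2)$. We show that the resulting bound fails already for $t=0$.

Take i.i.d. samples in which one symbol has probability $\frac13$ and $N$ others share the rest equally. Let $c=\sum_xp(x)^2$. The indicators $Z_i=\mathbf 1\{X_i=X_{i-1}\}$ are bounded, stationary and 1-dependent. For such sequences, the central limit theorem of [HR48] states that $\sqrt n\,\big(P/(n-1)-c\big)$ converges in distribution to a centered normal variable of variance

$$V=\mathrm{Var}(Z_2)+2\,\mathrm{Cov}(Z_2,Z_3)=c+2\sum_xp(x)^3-3c^2.$$

As $N\to\infty$ we have $c\to\frac19$ and $V\to\frac4{27}$. We can therefore fix $N$ so that $\kappa=Cc\ln2/(2V)<1$.

Now let $n\to\infty$. By the delta method, $\sqrt n(\hat H-H_2)$ converges to a centered normal variable of variance $V/(c\ln2)^2$. The modified error bound, multiplied by $\sqrt n$, tends in probability to $\sqrt{CL/c}$. The failure probability thus tends to

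$$\Pr\left[\mathcal N(0,1)>\sqrt{2\kappa\ln(2/\epsilon)}\right].$$

This is $\epsilon^{\kappa+o(1)}$ as $\epsilon\to0$, and so exceeds $\epsilon$ for all sufficiently small $\epsilon$.
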